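# Continuous Profit Maximization at a Loss: The Query Complexity of Unconstrained Dr-submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract—** Continuous profit maximization (CPM-MS) chooses an investment level for each of $d$ marketing actions so that influence spread minus cost is largest. It is a case of unconstrained dr-submodular maximization (UDSM) on $\{0,\dots,b\}^d$ in which the objective can be negative. The $1/2$ guarantee of lattice-based double greedy, even after iterative pruning, requires the values at the two extreme corners to have a non-negative sum. We ask what a guarantee costs without this requirement. Assuming only that investing nothing causes no loss, we prove that a $\rho$-approximation takes $\beta(b,\rho)^{d-1}$ value queries for an explicit $\beta$, up to a factor polynomial in $d$, $\log b$ and $\log\frac1{1-\rho}$. In particular, $\beta(b,1/2)=1+b(b+1)^{-1-1/b}<2$, and $\beta(b,\rho)$ tends to $1/(1-\rho)$ as $b$ grows. The base is unchanged when losses are limited to a constant multiple of the optimal profit and that constant grows. We also combine our algorithm with reverse sampling, and determine the base for lattice submodular functions without diminishing returns.

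## I. Introduction

A company that advertises in an online social network pays to reach some users and relies on them to reach others. Kempe *et al.* [2] modeled this as influence maximization. They also introduced general marketing strategies, in which a vector of investments makes each user a seed with some probability. Guo and Wu [1] subtracted the cost of these investments and obtained the CPM-MS problem. Its objective $f$ is dr-submodular on an integer box, but it need not be monotone or non-negative.

Their lattice-based double greedy has ratio $1/2$ when $f(\mathbf 0)+f(\mathbf b)\ge0$. Since full investment often loses money, they first prune the box to $[g^\circ,h^\circ]$ and require only $f(g^\circ)+f(h^\circ)\ge0$. This weaker condition still fails in 12 of the 42 settings in their Tables III and IV. Their model has another useful feature, however. The dimension $d$ counts marketing actions rather than users, and it equals five in their experiments. An exponential dependence on $d$ may therefore be acceptable. This suggests the question: *with no condition on the corners, how many evaluations of the profit does a $1/2$-approximation need, and how does that number depend on the number of investment levels?*

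In this paper, we answer the question for every ratio $\rho\in(0,1)$. Throughout, let $\varepsilon=1-\rho$, and define
$$Z_b(t)=1+(1-e^{-\rho t})\sum_{k=1}^{b}e^{-\varepsilon tk},\qquad \beta(b,\rho)=\max_{t\ge0}Z_b(t).\tag{1}$$
We prove that the randomized query complexity $Q$ on $\{0,\dots,b\}^d$ satisfies
$$\frac{\beta(b,\rho)^{d-1}}{21d\,(2+\ln(1/\varepsilon))}-1\;\le\;Q\;\le\;O\!\left(\beta(b,\rho)^{d-1}\,d^2\log^2\frac{2d}{\varepsilon}\,\log 2b\right),\tag{2}$$
where the hidden constant is absolute. For $b=5$, half of the optimal profit thus costs about $1.582^d$ queries, against $6^d$ for exhaustive search. The base stays below $2$ however fine the lattice is. The upper bound comes from an algorithm that draws each investment at random, with weights computed from the current marginal gains. The lower bound hides a vector with nearly geometric coordinates.

**Organization:** Sec. II reviews earlier work, and Sec. III states the problem. Sec. IV establishes the basic properties. Sec. V presents the algorithm, and Sec. VI proves the lower bounds. Sec. VII treats reverse sampling and general submodular functions. Sec. VIII concludes.

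## II. Related Work

**Influence Maximization:** Kempe *et al.* [2] proved that influence spread is submodular under the triggering model. Borgs *et al.* [3] introduced reverse sampling, which Chen *et al.* [4] extended to marketing strategies on a lattice.

**Profit Maximization:** Tang *et al.* [5] combined pruning with double greedy for seed sets, and [1] carried this to the lattice. For a monotone submodular benefit minus a linear cost, Kathuria and Sudarshan [6] obtained the tight polynomial-time ratio $1-\ln(1+\gamma)/\gamma$, where $\gamma$ is the profit-to-cost ratio of an optimal solution; see also [7]. This ratio vanishes as $\gamma\to0$. Other guarantees for possibly negative objectives depend on a decomposition [8] or on a curvature [9]. In our setting the ratio is prescribed in advance and holds for every instance.

**(Dr-)submodular Maximization:** For non-negative set functions, double greedy achieves $1/2$ [10], which is optimal with polynomially many queries [11]. Ene and Nguyen [12] and Soma and Yoshida [13] gave algorithms for non-negative dr-submodular functions with a logarithmic dependence on $b$. Our lower bounds follow the general plan of [11], comparing a planted instance with a fixed one.

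**Exponential-time Approximation:** The closest work is that of Esmer *et al.* [14], [15] on *minimizing* a linear function over an upward-closed set family given by a membership oracle. They showed that the optimal base for ratio $\alpha$ is $\mathrm{brute}(\alpha)=1+e^{-\alpha\mathcal H(1/\alpha)}$, where $\mathcal H$ is the binary entropy in nats. Our $\beta(1,\rho)$ equals their $\mathrm{brute}(1/\rho)$, so the case $b=1$ is a maximization analogue of their theorem. To our knowledge, the bases for $b\ge2$ are new. Ratios of order $\log d/d$ for hereditary set problems go back to Halldórsson [16]. For linear objectives and $b\to\infty$, our problem is related to covering a simplex by smaller copies, studied for example in [17]. Our analysis borrows the one-sided exponential noise used in rate-distortion theory [18] and the idea of the Margulis–Russo formula [19].

## III. Problem Formulation

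### A. Influence Model

Let $G=(V,E)$ be a directed graph with $n$ users. In the triggering model, each user independently draws a set of incoming edges to be live. Influence then spreads from the seeds along live edges. A random reverse reachable set (RR-set) $R$ consists of the users that reach a uniformly random user along live edges.

Fix $\mathbf b=(b_1,\dots,b_d)$ with positive integer entries. A marketing vector is an integer vector $x\in[\mathbf 0,\mathbf b]$. We write $|x|=\sum_jx_j$ and $f(y\mid x)=f(x+y)-f(x)$. The vector $x_{<j}$ is obtained from $x$ by setting coordinates $j,\dots,d$ to zero. A function is *dr-submodular* if $f(\mathbf e_j\mid x)\ge f(\mathbf e_j\mid y)$ whenever $x\preceq y$ and $y+\mathbf e_j\preceq\mathbf b$.

Under $x$, each user $u$ independently becomes a seed with probability $h_u(x)$, where $h_u$ is monotone and dr-submodular. With unit costs $c_j\ge0$, the profit is [1], [4]
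$$f(x)=n\,\mathbb E_R\Big[1-\prod_{u\in R}(1-h_u(x))\Big]-\sum_jc_jx_j.\tag{3}$$
Each factor $1-h_u$ is non-negative and non-increasing, with non-increasing decrements. Products preserve these properties. Hence the bracket is dr-submodular for every $R$, and so is $f$. Also, $f(\mathbf 0)\ge0$.

### B. Problem Definition

**Problem 1 (UDSM with losses).** *Given a value oracle for a dr-submodular $f:[\mathbf 0,\mathbf b]\to\mathbb R$ with $f(\mathbf 0)\ge0$, find $x$ with $f(x)\ge\rho\cdot OPT$, where $OPT=\max f$.*

Let $Q(\mathbf b,\rho)$ be the least number of queries with which a randomized algorithm solves every instance with probability at least $2/3$. Real arithmetic and random sampling are not charged. We assume $f(\mathbf 0)=0$ in the analysis, since a $\rho$-approximation for $f-f(\mathbf 0)$ is also one for $f$. We abbreviate
$$\beta_j=\beta(b_j,\rho),\qquad\Lambda=\prod_j\beta_j,\qquad W=\sum_j\Lambda/\beta_j .$$

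## IV. Properties of UDSM

### A. Optimal Solutions

We begin with two standard facts. Let $U=\max_{j,k}f(k\mathbf e_j)$ be the best profit from a single action.

**Lemma 1.** *If $z$ maximizes $f$, then $f$ is non-decreasing on $[\mathbf 0,z]$. Moreover, $U\le OPT\le dU$.*

*Proof.* If $y+\mathbf e_j\preceq z$, then $f(\mathbf e_j\mid y)\ge f(\mathbf e_j\mid z-\mathbf e_j)\ge0$. Also, $f(z)=\sum_jf(z_j\mathbf e_j\mid z_{<j})\le\sum_jf(z_j\mathbf e_j)\le dU$. ∎

### B. The Base

**Lemma 2.** *The maximum in (1) is attained at some $t\in(0,1+\ln(1/\varepsilon)]$. We have*
$$1+\rho/e\le\beta(1,\rho)=1+\rho\,\varepsilon^{\varepsilon/\rho}\le\beta(b,\rho)\le1/\varepsilon .$$
*Furthermore, $\beta(b,\rho)\to1/\varepsilon$ as $b\to\infty$, and $\beta(b,1/2)=1+b(b+1)^{-1-1/b}$.*

*Proof.* The $k$-th term of $Z_b(t)-1$ is $(e^{-\varepsilon t}-e^{-t})e^{-\varepsilon t(k-1)}$. Its first factor increases up to $t_0=\ln(1/\varepsilon)/\rho$ and then decreases. So the maximum lies in $(0,t_0]$, and $\beta(1,\rho)=Z_1(t_0)$. The inequality $\varepsilon\ln(1/\varepsilon)\le\rho$ gives both $t_0\le1+\ln(1/\varepsilon)$ and $\varepsilon^{\varepsilon/\rho}\ge1/e$.

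For $t>0$, the value $Z_b(t)$ increases with $b$ to $1+(1-e^{-\rho t})/(e^{\varepsilon t}-1)$. This is at most $1+\rho/\varepsilon=1/\varepsilon$, and it tends to $1/\varepsilon$ as $t\to0$. Finally, for $\rho=1/2$ and $s=e^{-t/2}$, we have $Z_b(t)=1+s(1-s^b)$, which is largest at $s^b=1/(b+1)$. ∎

Given a sequence $0=\varphi_0\le\varphi_1\le\dots\le\varphi_b$, define the weights
$$q_0(\varphi)=1,\qquad q_k(\varphi)=\big(1-e^{-\rho(\varphi_k-\varphi_{k-1})}\big)e^{-\varepsilon\varphi_k}\quad(1\le k\le b),\tag{4}$$
and let $Z(\varphi)=\sum_{k=0}^bq_k(\varphi)$. The linear sequence $\varphi_k=tk$ gives $Z(\varphi)=Z_b(t)$. Among concave sequences, linear ones are the worst case.

**Lemma 3.** *If $\varphi$ is concave, then $q_0\ge q_1\ge\dots\ge q_b$ and $Z(\varphi)\le\beta(b,\rho)$.*

*Proof.* Let $t_k=\varphi_k-\varphi_{k-1}$, so that $t_1\ge\dots\ge t_b\ge0$. Both factors in (4) lie in $[0,1]$ and are non-increasing in $k$, which proves the first claim.

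Since $q_k=e^{-\varepsilon\varphi_k}-e^{\rho\varphi_{k-1}-\varphi_k}$, for $1\le k<b$ we have
$$\frac{\partial Z}{\partial\varphi_k}=e^{-\varepsilon\varphi_k}\big(e^{-\rho t_k}-\varepsilon-\rho e^{-t_{k+1}}\big)\le0 .$$
Here we used $e^{-\rho t_k}\le e^{-\rho t_{k+1}}\le\varepsilon+\rho e^{-t_{k+1}}$, the last step by convexity. Move $\varphi$ along a straight line to its chord $(k\varphi_b/b)_k$. The sequence stays concave, its endpoints are fixed, and no entry increases. Thus $Z$ does not decrease, and $Z(\varphi)\le Z_b(\varphi_b/b)$. ∎

## V. Algorithm Design

### A. Lattice-based Random Ascent

Each trial of Algorithm 1 sets one action aside, draws the other investments in order, and then optimizes the remaining action. A random scale $\lambda$ controls how much the trial invests. Let
$$\lambda_0=\frac1{4\rho dU},\qquad\lambda_1=\frac{4d}{\rho\varepsilon U},\qquad\ell=\ln\frac{\lambda_1}{\lambda_0}=\ln\frac{16d^2}{\varepsilon}.$$

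> **Algorithm 1: Lattice-basedRandomAscent**
>
> **Input:** $f$, $\mathbf b$, $\rho$. **Output:** a marketing vector.
>
> 1. Compute $U$. If $U=0$, return $\mathbf 0$.
> 2. Perform $\lceil8W\ell\ln(4d\ell)\rceil$ independent trials, each consisting of steps 3–5.
> 3. Draw $\ln\lambda$ uniformly from $[\ln\lambda_0,\ln\lambda_1]$. Independently draw $i\in[d]$ with probability $\Lambda/(\beta_iW)$. Set $y\leftarrow\mathbf 0$.
> 4. For $j=1,\dots,d$ with $j\ne i$: let $\varphi_k=\lambda\max_{0\le l\le k}f(l\mathbf e_j\mid y)$ for $0\le k\le b_j$, draw $k$ with probability $q_k(\varphi)/Z(\varphi)$, and set $y\leftarrow y+k\mathbf e_j$.
> 5. Record the best of the vectors $y+k\mathbf e_i$, $0\le k\le b_i$.
> 6. Return the best recorded vector.

**Lemma 4.** *A trial takes $O(d\log(2\|\mathbf b\|_\infty))$ queries in expectation. The same bound holds for computing $U$.*

*Proof.* The function $f$ is concave along each coordinate, so binary search finds its peak on any such line. This handles steps 1 and 5.

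In step 4, $\varphi$ is concave, and each $\varphi_k$ costs $O(1)$ queries once the peak is known. Put $\bar q_0=1$ and $\bar q_k=q_{2^{\lfloor\log_2k\rfloor}}$ for $k\ge1$. All of $\bar q$ is determined by $O(\log2b_j)$ queries. Lemma 3 gives $q_k\le\bar q_k\le q_{\lceil k/2\rceil}$, so $\sum_k\bar q_k\le2Z(\varphi)$. Propose $k$ with probability proportional to $\bar q_k$, and accept it with probability $q_k/\bar q_k$. This yields an exact sample after at most two proposals in expectation. ∎

### B. Success Probability

A trial *succeeds* if it records a vector of value at least $\rho\cdot OPT$. Its choices depend on one another, so we compare them with a product distribution.

Assume $U>0$ and fix a maximizer $z$. Define
$$a_j(k)=f(k\mathbf e_j\mid z_{<j})\quad(0\le k\le z_j),\qquad a(y)=\sum_ja_j(y_j).$$
Each $a_j$ is non-decreasing by Lemma 1. Telescoping and dr-submodularity give
$$a(z)=OPT,\qquad a(y)\le f(y)\quad\text{for all }y\preceq z.\tag{5}$$

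Let $X_1,\dots,X_d$ be independent exponential variables of mean one. Let $Y_j$ be the least $k\ge0$ with $a_j(k)\ge a_j(z_j)-X_j/(\rho\lambda)$. Then
$$F_j(k):=\Pr[Y_j\le k]=e^{-\rho\lambda(a_j(z_j)-a_j(k))}.$$
Write $P_j(k)=\Pr[Y_j=k]$. We have $P_j(0)=F_j(0)$ and
$$P_j(k)/F_j(k)=1-e^{-\rho\lambda(a_j(k)-a_j(k-1))}\qquad(k\ge1).\tag{6}$$

Let $\mathcal A=\{y\preceq z:f(y)<\rho\cdot OPT\}$, which is down-closed by Lemma 1. Let
$$C_i=\{y\in\mathcal A:\ y_i=0,\ y+z_i\mathbf e_i\notin\mathcal A\}.$$
For $y\in C_i$, let $\kappa_i(y)$ be the largest $k$ with $y+k\mathbf e_i\in\mathcal A$. Then
$$\pi_i(\lambda)=\sum_{y\in C_i}F_i(\kappa_i(y))\prod_{j\ne i}P_j(y_j)$$
is the probability that $Y$ lies in $\mathcal A$ but leaves it when $Y_i$ is raised to $z_i$.

**Lemma 5.** *Given $\lambda$ and $i$, a trial succeeds with probability at least $\pi_i(\lambda)\beta_i/\Lambda$.*

*Proof.* The trial succeeds whenever step 4 produces a vector of $C_i$. Fix $y\in C_i$, and let $\varphi^j$ be the sequence formed at the prefix $y_{<j}$. By Lemma 1, $\varphi^j_k=\lambda f(k\mathbf e_j\mid y_{<j})$ for $k\le z_j$. Hence
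$$\sum_{j\ne i}\varphi^j_{y_j}=\lambda f(y),\qquad\varphi^j_{y_j}-\varphi^j_{y_j-1}\ge\lambda\big(a_j(y_j)-a_j(y_j-1)\big)\ \text{ if }y_j>0,\tag{7}$$
where the inequality is dr-submodularity. By (4), (6), (7) and Lemma 3, step 4 produces $y$ with probability at least
$$\frac{\beta_i}{\Lambda}\,e^{-\varepsilon\lambda f(y)}\prod_{j\ne i}\frac{P_j(y_j)}{F_j(y_j)}.\tag{8}$$

Put $y'=y+\kappa_i(y)\mathbf e_i$. Both $y$ and $y'$ lie in $\mathcal A$, so (5) gives
$$F_i(\kappa_i(y))\prod_{j\ne i}F_j(y_j)=e^{-\rho\lambda(OPT-a(y'))}\le e^{-\rho\varepsilon\lambda\,OPT}\le e^{-\varepsilon\lambda f(y)}.\tag{9}$$
Thus (8) is at least $(\beta_i/\Lambda)F_i(\kappa_i(y))\prod_{j\ne i}P_j(y_j)$. Summing over $y\in C_i$ proves the lemma. ∎

As $\lambda$ grows, $Y$ moves from $\mathbf 0$ to a vector of optimal value, so it must cross the boundary of $\mathcal A$. The next lemma quantifies this.

**Lemma 6.** *For $\lambda$ drawn as in step 3, $\mathbb E\big[\sum_i\pi_i(\lambda)\big]\ge1/(4\ell\ln(4d\ell))$.*

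*Proof.* Let $p(\lambda)=\Pr[Y\in\mathcal A]$. By Lemma 1,
$$p(\lambda_0)\ge\Pr[Y=\mathbf 0]=e^{-\rho\lambda_0OPT}\ge e^{-1/4}\ge3/4 .$$
By (5), $OPT-f(Y)\le\sum_jX_j/(\rho\lambda)$. Markov's inequality therefore gives $p(\lambda_1)\le d/(\rho\lambda_1\varepsilon\,OPT)\le1/4$.

Differentiate $p(\lambda)=\sum_{y\in\mathcal A}\prod_jP_j(y_j)$ by the product rule. In the term where the $i$-th factor is differentiated, sum first along lines in direction $i$. A line of $[\mathbf 0,z]$ contained in $\mathcal A$ contributes zero. Since $\lambda\,\partial_\lambda F_i=F_i\ln F_i$, we obtain
$$-\lambda p'(\lambda)=\sum_i\sum_{y\in C_i}F_i(\kappa_i(y))\ln\frac1{F_i(\kappa_i(y))}\prod_{j\ne i}P_j(y_j).$$
For $F,\tau>0$ we have $F\ln(1/F)\le F\ln(1/\tau)+\tau$. Taking $\tau=1/(4d\ell)$ yields
$$-\lambda p'(\lambda)\le\ln(4d\ell)\sum_i\pi_i(\lambda)+\frac1{4\ell}.\tag{10}$$
Integrate against $\mathrm d\lambda/\lambda$ over $[\lambda_0,\lambda_1]$. The left side gives at least $1/2$, and the last term gives $1/4$. Dividing by $\ell\ln(4d\ell)$ completes the proof. ∎

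**Theorem 1.** *For all $\mathbf b$ and $\rho\in(0,1)$,*
$$Q(\mathbf b,\rho)=O\big(W\,d\,\log^2(2d/\varepsilon)\,\log(2\|\mathbf b\|_\infty)\big).$$

*Proof.* By Lemmas 5 and 6 and the choice of $i$, a trial succeeds with probability at least $1/(4W\ell\ln(4d\ell))$. All trials therefore fail with probability at most $e^{-2}<1/6$. Lemma 4 bounds the expected number of queries as claimed. Stopping at six times that bound adds at most $1/6$ to the failure probability. ∎

**Remark 1.** The pruned box $[g^\circ,h^\circ]$ contains every maximizer [1, Lemma 4], so $f(g^\circ)\ge0$ by Lemma 1. Theorem 1 thus applies to that box, with $b_j$ replaced by $h^\circ_j-g^\circ_j$ and fixed coordinates removed. The sign of $f(g^\circ)+f(h^\circ)$ no longer matters.

## VI. Lower Bounds

### A. Hiding a Marketing Vector

Losses can enforce any down-closed constraint.

**Lemma 7.** *Let $\mathcal D\subseteq[\mathbf 0,\mathbf b]$ be down-closed. Put $p_{\mathcal D}(x)=0$ on $\mathcal D$ and $p_{\mathcal D}(x)=2^{|x|}$ elsewhere. Then $-p_{\mathcal D}$ is dr-submodular.*

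*Proof.* It suffices to check, for all $i,j$ including $i=j$, that
$$p_{\mathcal D}(x+\mathbf e_i+\mathbf e_j)+p_{\mathcal D}(x)\ge p_{\mathcal D}(x+\mathbf e_i)+p_{\mathcal D}(x+\mathbf e_j).$$
The right side is at most $2^{|x|+2}$. If it is non-zero, then $x+\mathbf e_i+\mathbf e_j\notin\mathcal D$, and the left side is at least $2^{|x|+2}$. ∎

For each $j$, let $t_j$ be a maximizer of $Z_{b_j}$ as in Lemma 2. Put
$$w(x)=\sum_jt_jx_j,\qquad H=(2+\ln(1/\varepsilon))\sum_j\beta_j .$$

**Lemma 8.** *There are an integer $K\ge0$ and a random vector $z\in[\mathbf 0,\mathbf b]$ such that $w(z)\ge K$ always, and for every $y\in[\mathbf 0,\mathbf b]$,*
$$\Pr[z\succeq y]\le\frac{14H}{\Lambda}\,e^{\rho K-w(y)}.\tag{11}$$

*Proof.* Let $\Gamma$ be the product distribution on $[\mathbf 0,\mathbf b]$ with $\Gamma[z_j\ge k]=e^{-t_jk}$ for $0\le k\le b_j$. Then $\Gamma[z\succeq y]=e^{-w(y)}$. Summation by parts gives
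$$\mathbb E_\Gamma\big[e^{\rho t_jz_j}\big]=1+\sum_{k=1}^{b_j}\big(e^{\rho t_jk}-e^{\rho t_j(k-1)}\big)e^{-t_jk}=\beta_j .$$
Hence $\nu(z)=\Gamma(z)e^{\rho w(z)}/\Lambda$ is a probability distribution.

Under $\nu$, the event $z_j=k$ has probability $(1-e^{-t_j})e^{-\varepsilon t_jk}/\beta_j$ for $k<b_j$, and $e^{-\varepsilon t_jb_j}/\beta_j$ for $k=b_j$. Consequently,
$$\nu[z_j\ge k]=e^{-\varepsilon t_jk}\frac{Z_{b_j-k}(t_j)}{Z_{b_j}(t_j)}\le e^{-\varepsilon t_jk},\qquad\sum_{k=0}^{b_j}e^{-\varepsilon t_jk}\le\frac{\beta_j}{1-e^{-t_j}} .$$
It follows that $\mathbb E_\nu[t_jz_j]\le t_j\beta_j/(1-e^{-t_j})\le(1+t_j)\beta_j$, and so $\mathbb E_\nu[w]\le H$.

By Markov's inequality, $\nu[w<2H]\ge1/2$. Since $H\ge2$, some integer $K\ge0$ satisfies $\nu[K\le w<K+1]\ge1/(5H)$. Draw $z$ from $\nu$ conditioned on this event. Then
$$\Pr[z\succeq y]\le5H\,e^{\rho(K+1)}\,\Gamma[z\succeq y]/\Lambda,$$
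and (11) follows from $5e<14$. ∎

**Theorem 2.** *For all $\mathbf b$ and $\rho\in(0,1)$, we have $Q(\mathbf b,\rho)\ge\Lambda/(21H)-1$.*

*Proof.* Take $K$ and $z$ from Lemma 8. If $K=0$, then (11) at $y=\mathbf 0$ gives $\Lambda\le14H$, and there is nothing to prove. Otherwise, let $\mathcal D=\{x:w(x)<\rho K\}$ and define
$$\bar f=w-w(\mathbf b)\,p_{\mathcal D},\qquad f_z=w-w(\mathbf b)\,p_{\mathcal D\cup[\mathbf 0,z]} .$$
Both functions vanish at $\mathbf 0$, and both are dr-submodular by Lemma 7. We have $\bar f<\rho K$ everywhere, while $f_z(z)\ge K$. The functions differ only on $[\mathbf 0,z]\setminus\mathcal D$. By (11), any fixed vector belongs to this set with probability at most $14H/\Lambda$.

Consider an algorithm with $N$ queries. Fix its random choices and run it on $\bar f$. Its queries and its output form a list of at most $N+1$ vectors that does not depend on $z$. If $f_z=\bar f$ on this list, the run on $f_z$ is identical and fails. Averaging over the random choices, the success probability on $f_z$ is at most $14(N+1)H/\Lambda$. This must be at least $2/3$. ∎

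On $\{0,\dots,b\}^d$, Theorems 1 and 2 give (2). For unequal sides, the two bounds differ by at most a further factor $1/\varepsilon$. Thus, for fixed $\rho$, the complexity on every box is $\prod_j\beta(b_j,\rho)$ up to a factor polynomial in $d$ and $\log(2\|\mathbf b\|_\infty)$.

**Remark 2.** The lower bound holds for CPM-MS itself when the strategy functions are given by oracles. Let $M$ bound the absolute marginal gains of $\bar f$ and of all the $f_z$. Take one user with $h_u(x)=(f_z(x)+M|x|)/(2M|\mathbf b|)$, and let every $c_j=1/(2|\mathbf b|)$. Then $h_u$ is monotone, dr-submodular and $[0,1]$-valued, and the profit is a fixed positive multiple of $f_z$.

**Remark 3.** Since $1+\rho/e\le\beta\le1/(1-\rho)$, the bounds (2) also settle the polynomial regime. For every constant $c$ and large $d$, the ratio $c\ln d/d$ is achievable with $d^{O(1)}\log2b$ queries. Any ratio $\omega(\log d/d)$ requires $d^{\omega(1)}$ queries, for every $b\ge1$.

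### B. Bounded Losses

The functions above take exponentially large negative values. We now show that the base does not depend on this feature.

**Theorem 3.** *Fix $b$, $\rho$ and $1<\beta'<\beta(b,\rho)$. There is a constant $L$ such that, for all large $d$, Problem 1 on $\{0,\dots,b\}^d$ requires at least $(\beta')^d$ queries even if $f\ge-L\cdot OPT$ everywhere.*

*Proof.* Apply Lemma 8 with all $t_j$ equal to the same $t$. Here $H=O(d)$, so (11) at $y=\mathbf 0$ gives $K=\Omega(d)$. Let $r$ be the largest integer with $tr<\rho K$. For a small constant $\eta>0$, put
$$m=\lceil\eta d\rceil,\qquad\sigma=2bd/m^2,\qquad\gamma=4\sigma,\qquad\psi(v)=bd\,(1-v/m)_+^2 ,$$
where $(\cdot)_+$ denotes the positive part. For large $d$ we have $\gamma\le1$. Define
$$v(x)=\sum_j(x_j-z_j)_+,\qquad s(x)=|x|-r-\psi(v(x)),$$
$$f_z(x)=|x|-\frac{(e^{\gamma s(x)}-1)_+}{\gamma},\qquad\bar f(x)=|x|-\frac{(e^{\gamma(|x|-r)}-1)_+}{\gamma}.$$

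First, we show that $f_z$ is dr-submodular. The function $\psi$ is non-increasing, and its derivative is $\sigma$-Lipschitz. The marginals of $v$ lie in $\{0,1\}$ and are non-decreasing. Therefore, for all $i,j$,
$$s(\mathbf e_i\mid x)\ge1,\qquad s(\mathbf e_i\mid x+\mathbf e_j)\ge s(\mathbf e_i\mid x)-\sigma .$$
Let $\Phi=e^{\gamma s}$, $A=e^{\gamma s(\mathbf e_i\mid x)}$ and $B=e^{\gamma s(\mathbf e_j\mid x)}$. Then
$$\Phi(\mathbf e_i\mid x+\mathbf e_j)-\Phi(\mathbf e_i\mid x)\ge\Phi(x)AB\Big[(1-A^{-1})(1-B^{-1})-(1-e^{-\gamma\sigma})\Big].$$
The bracket is non-negative because $A,B\ge e^\gamma$ and $(1-e^{-\gamma})^2\ge\gamma^2/4=\gamma\sigma$. So $\Phi$ is non-decreasing with non-decreasing marginals. Composition with the convex non-decreasing map $\Phi\mapsto(\Phi-1)_+$ preserves both properties, which proves the claim.

Next, we compare values. We have $f_z(\mathbf 0)=0$ and $f_z(z)=|z|\ge K/t>r/\rho$, whereas $\bar f\le r$ everywhere. Also,
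$$f_z\ge-\gamma^{-1}e^{\gamma bd}\ge-\gamma^{-1}e^{8b^2/\eta^2}.$$
Since $\gamma^{-1}=O(d)$ and $OPT\ge K/t=\Omega(d)$, the promise holds with a constant $L$.

Finally, fix $x$. If $f_z(x)\ne\bar f(x)$, then $|x|>r$ and $v(x)<m$. In that case $y=x\wedge z$ is one of at most $\binom{d+m}m$ vectors with $y\preceq x$ and $|x|-|y|\le m$. Each of these has $w(y)\ge\rho K-tm$. By (11),
$$\Pr[f_z(x)\ne\bar f(x)]\le14H\binom{d+m}me^{tm}\,\beta(b,\rho)^{-d}.$$
We have $\binom{d+m}me^{tm}=e^{O(\eta\ln(1/\eta))d}$, so this probability is $o((\beta')^{-d})$ for small enough $\eta$. The last paragraph of the proof of Theorem 2 now applies. ∎

## VII. Sampling Techniques and Extensions

### A. Reverse Sampling

In a social network, the value oracle is replaced by sampling, as in [1], [4]. Let $\hat f$ be (3) with the expectation replaced by an average over $\theta$ independent RR-sets.

**Theorem 4.** *Let $\xi>0$, $\delta\in(0,1)$ and*
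$$\theta=\Big\lceil2n^2\xi^{-2}\ln\Big(4\delta^{-1}\prod_j(b_j+1)\Big)\Big\rceil .$$
*Run Algorithm 1 on $\hat f-\hat f(\mathbf 0)$ independently $\lceil\log_3(2/\delta)\rceil$ times, and let $\hat x$ be the output with the largest $\hat f$-value. For every CPM-MS instance, $f(\hat x)\ge\rho\cdot OPT-\xi$ with probability at least $1-\delta$.*

*Proof.* For each $x$, Hoeffding's inequality gives $\Pr[|\hat f(x)-f(x)|>\xi/2]\le2e^{-\theta\xi^2/(2n^2)}$. So, with probability at least $1-\delta/2$, all errors are at most $\xi/2$. By Sec. III-A, $\hat f$ is an instance of Problem 1. Thus $\hat f(\hat x)\ge\rho\max\hat f$ with probability at least $1-\delta/2$. On both events, $f(\hat x)\ge\rho(OPT-\xi/2)-\xi/2\ge\rho\cdot OPT-\xi$. ∎

Given a positive lower bound $\underline{OPT}$ on the optimum, as used in [1], the choice $\xi=\varepsilon'\underline{OPT}$ gives ratio $\rho-\varepsilon'$. A budget, or any other non-empty down-closed constraint $\mathcal D$, can be imposed at no extra query cost by maximizing $\hat f-n\,p_{\mathcal D}$.

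### B. Dropping Diminishing Returns

A function is *submodular* if $f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)$ for all $x,y$. This allows arbitrary behavior along each coordinate. Define
$$\alpha_0=1,\qquad\alpha_k=1+\rho\,\alpha_{k-1}(\varepsilon\alpha_{k-1})^{\varepsilon/\rho}.$$

**Lemma 9.** *The maximum of $Z(\varphi)$ over all sequences $0=\varphi_0\le\dots\le\varphi_b$ is $\alpha_b$, and $\alpha_b<1/\varepsilon$. It is attained with all increments at most $1+\ln(1/\varepsilon)$.*

*Proof.* The recursion reads $\varepsilon\alpha_k=\varepsilon+\rho(\varepsilon\alpha_{k-1})^{1/\rho}$, so $\varepsilon\le\varepsilon\alpha_k<1$ for all $k$. With $\varphi'_k=\varphi_{k+1}-\varphi_1$, we have
$$Z(\varphi)=1-e^{-\varphi_1}+e^{-\varepsilon\varphi_1}Z(\varphi').$$
By induction, the largest value of $Z(\varphi')$ is $\alpha_{b-1}$. The best $\varphi_1$ then satisfies $e^{-\rho\varphi_1}=\varepsilon\alpha_{b-1}$. It gives the value $\alpha_b$, and $0<\varphi_1\le\ln(1/\varepsilon)/\rho\le1+\ln(1/\varepsilon)$. ∎

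**Theorem 5.** *For submodular $f$ on $\{0,\dots,b\}^d$ with $f(\mathbf 0)\ge0$, the query complexity of a $\rho$-approximation is $\alpha_b^d$, up to a factor polynomial in $d$, $b$ and $\log(1/\varepsilon)$.*

*Proof.* For the lower bound, take the maximizer $\varphi$ from Lemma 9. In Sec. VI-A, use $w(x)=\sum_j\varphi_{x_j}$ and $\Gamma[z_j\ge k]=e^{-\varphi_k}$. Then $\mathbb E_\Gamma[e^{\rho w}]=\alpha_b^d$, and $w\le H:=db(2+\ln(1/\varepsilon))$ everywhere. So the last paragraph of the proof of Lemma 8 gives (11) with $\Lambda=\alpha_b^d$. Since $w$ is separable, the functions $\bar f$ and $f_z$ of Theorem 2 are submodular. That proof gives the bound $\alpha_b^d/(21H)-1$.

For the upper bound, let a trial perform step 4 for *all* coordinates and record the best point on the $d$ axis-parallel lines through $y$. Querying every level, a trial costs $O(db)$ queries, as does computing $U$.

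In the analysis, put $a_j(k)=\max_{0\le l\le k}f(l\mathbf e_j\mid z_{<j})$. By submodularity, the gain from raising coordinate $j$ from $l$ to $k$ is non-increasing in the other coordinates. Optimality of $z$ therefore gives $a_j(z_j)=f(z_j\mathbf e_j\mid z_{<j})$, and $a(z)=OPT\le dU$.

Let $y$ be in the support of $Y$. If $y_j>0$, then $f(y_j\mathbf e_j\mid z_{<j})$ exceeds $f(l\mathbf e_j\mid z_{<j})$ for every $l<y_j$. Each of these differences is at least as large at the prefix $y_{<j}$. Hence $a(y)\le f(y)$, and (7) holds with the sum taken over all $j$. The computations (8) and (9), with no coordinate left out and with $y'=y$, show that the trial produces each $y\in\mathcal A$ with probability at least $\alpha_b^{-d}\Pr[Y=y]$.

Redefine $\pi_i(\lambda)$ as the probability that $Y\in\mathcal A$ and the line through $Y$ in direction $i$ contains a point of value at least $\rho\cdot OPT$. Given $\lambda$, a trial succeeds with probability at least $\alpha_b^{-d}\sum_i\pi_i(\lambda)/d$.

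It remains to recover Lemma 6, whose bounds on $p(\lambda_0)$ and $p(\lambda_1)$ are unchanged. A line may now meet $\mathcal A$ in an arbitrary set $J$ of levels. Let $F=\Pr[Y_i\in J]$. Differentiating the density of $X_i/(\rho\lambda)$ gives
$$-\lambda\,\partial_\lambda F=\mathbb E\big[(X_i-1)\mathbf 1\{Y_i\in J\}\big]\le F\ln(1/F),$$
because among events of probability $F$ the expectation is largest for $\{X_i\ge\ln(1/F)\}$. Lines contained in $\mathcal A$ still contribute zero. So (10) and Lemma 6 hold, and $O(\alpha_b^d\,d\,\ell\ln(4d\ell))$ trials suffice. ∎

Table I compares the bases for the ratio $1/2$. Diminishing returns lower the base only slightly, although they also permit the logarithmic dependence on $b$ in Theorem 1.

**Table I. The base of the exponent for $\rho=1/2$**

| $b$ | 1 | 2 | 3 | 5 | $\to\infty$ |
|---|---|---|---|---|---|
| Exhaustive search | 2 | 3 | 4 | 6 | $\infty$ |
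| Submodular, $\alpha_b$ | 1.250 | 1.391 | 1.483 | 1.601 | 2 |
| Dr-submodular, $\beta(b,1/2)$ | 1.250 | 1.385 | 1.472 | 1.582 | 2 |

## VIII. Conclusion

We determined the query complexity of UDSM when the objective may be negative. Up to polynomial factors, each additional marketing action with levels $0,\dots,b$ multiplies the cost of a $\rho$-approximation by $\beta(b,\rho)$, which never exceeds $1/(1-\rho)$. With reverse sampling, this gives a guarantee for every CPM-MS instance, including those on which pruning fails to restore the corner condition. We have not evaluated the algorithm experimentally, and its polynomial overhead matters for very small $d$. The lower bounds treat the strategy functions as oracles, so explicit families of such functions may admit smaller bases.
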